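# Sharp Bounds on the Number of Gain Updates in Event-Triggered Gain Scheduling of a Family of 2×2 Linear Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many gain updates event-triggered gain scheduling needs for a one-parameter family of $2\times2$ linear hyperbolic Partial Differential Equations (PDEs). One in-domain coupling is zero, and the other is proportional to a parameter that increases slowly in $[0,\Theta]$. Between events, the controller applies an integral state feedback whose gain is a polynomial of degree $d$ in the current parameter. Existing event-triggered designs, with or without neural operators, have $d=0$. Let $h$ be the transport time from the actuator to the opposite boundary, and assume $X=h\Theta/(d+1)\ge1$. Every causal scheme of this form that keeps the state bounded can be forced to make $\lfloor e^X/(44X)\rfloor$ updates, whatever its gains and triggering rule, and however slowly the parameter moves. Conversely, for sufficiently slow variation, a constant multiple of $e^X/X$ updates gives exponential stability, with a constant independent of $d$ and $\Theta$. If the actuated transport is the faster one at every point, the minimum is asymptotic to $e^X/(8X)$ as $\Theta\to\infty$, for each fixed $d$.

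## I. Introduction

Transport processes such as road traffic and pipeline flow are modeled by coupled hyperbolic PDEs that are actuated at one boundary. For time-independent coefficients, backstepping provides a stabilizing integral feedback [2], [3]. Time-dependent coefficients can be treated through time-dependent kernel equations [4], which are costly to solve online. Event-triggered gain scheduling (ETGS) avoids these equations: it computes a gain for the frozen coefficients and holds it until a triggering rule asks for a new one. The method was developed for reaction-diffusion PDEs in [5] and for $2\times2$ hyperbolic PDEs in [6]. Zhang, Auriol, Espitia and Yu [1] made each update cheaper by using a neural operator. They also proposed a modified trigger that produces fewer updates in simulation.

These works bound the number of updates from above, through a dwell time. They leave open how many more updates could be saved by a better trigger, by gains other than the backstepping gains, or by a better hold. To our knowledge, no lower bound valid for all triggers and gains has been published.

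The closest earlier idea comes from gain-margin theory. Tannenbaum [7] and Khargonekar and Tannenbaum [8] used conformal maps and interpolation to bound the parameter interval that one time-invariant controller can stabilize. Our frozen-parameter estimate follows their approach, but counting events raises two further difficulties. The held gain may depend on the parameter. It may also be chosen using the state, so an unstable closed-loop mode need not be excited along the actual trajectory.

**Contributions.** We consider the family (3) below and causal schemes that hold a gain of degree $d$ in the parameter. Let $N_d(\Theta)$ be the least worst-case number of updates along sufficiently slow increasing paths in $[0,\Theta]$. For $X=h\Theta/(d+1)\ge1$, we prove
$$
\Big\lfloor \frac{e^X}{44X}\Big\rfloor\le N_d(\Theta)\le\Big(2+\max_{[0,1]}\frac{\mu}{\lambda}\Big)\frac{e^X}{X},
$$
where $\mu$ and $\lambda$ are the speeds of the actuated and unactuated transports. If $\lambda<\mu$ on $[0,1]$ and $d$ is fixed, then
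$$
N_d(\Theta)\sim \frac{e^X}{8X}\qquad(\Theta\to\infty).
$$
The lower bound assumes no bound on the gains and no relation to backstepping. Thus no change of trigger or neural operator in [1] can improve the exponent $h\Theta$ on this family, whereas an affine hold halves it. For general, sufficiently slow couplings bounded by $M$, we obtain an exponent of order $M/(d+1)$, without the sharp constant.

Section II states the problem and Section III collects preliminaries. Section IV proves the lower bound, and Section V constructs the matching schemes. Section VI evaluates the bounds on an example, and Section VII concludes.

**Notation.** We write $H=(L^2(0,1))^2$, with norm $\|\cdot\|$ and bilinear pairing $\langle\cdot,\cdot\rangle$, complexified when needed. The Laplace transform of $f$ is $\hat f$, and $\mathbb C_+=\{\operatorname{Re}s>0\}$. The limit $s\to+\infty$ is taken along the real axis. Throughout, $n=d+1$.

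## II. Problem formulation

As in [1], the state $w=(u,v)$ satisfies
$$
\partial_tu+\lambda(x)\partial_xu=\sigma^+(t,x)v,\qquad
\partial_tv-\mu(x)\partial_xv=\sigma^-(t,x)u, \tag{1}
$$
$$
u(t,0)=qv(t,0),\qquad v(t,1)=\rho u(t,1)+U(t). \tag{2}
$$
Here $\lambda,\mu\in\mathcal C^1([0,1])$ are positive, $q\ne0$ and $|\rho q|<1$. Set
$$
\phi_1(x)=\int_0^x\frac{d\xi}{\lambda},\quad \phi_2(x)=\int_0^x\frac{d\xi}{\mu},\quad \phi=\phi_1+\phi_2,
$$
and let $h=\phi_2(1)$, $T=\phi(1)$ and $\Lambda=\max\mu/\lambda$. Except in Section V-D, the couplings are
$$
\sigma^+=0,\qquad \sigma^-(t,x)=\theta(t)b(x),\qquad b=\frac{\lambda+\mu}{q\lambda}. \tag{3}
$$
Note that $qb/\mu=\phi'$. For constant speeds, $\sigma^-$ is uniform in space.

A *path of speed $l$* is a function $\theta\in\mathcal C^1([0,\infty);[0,\Theta])$ with $|\dot\theta|\le l$. The resulting couplings satisfy the standing assumptions of [1]. A *sweep* is a nondecreasing path with $\theta(0)=0$.

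A *gain of order $d$* is a polynomial $P(\theta)$ of degree at most $d$ with real coefficients in $H$. A *scheme of order $d$* assigns to each initial state and each path a sequence of events $0=t_0<t_1<\cdots$, finite on bounded intervals, and gains $P_j$ of order $d$. It applies
$$
U(t)=\langle P_j(\theta(t)),w(t)\rangle,\qquad t\in[t_j,t_{j+1}). \tag{4}
$$
If there is a last event, its gain is held forever. The events after $t_0$ are the *updates*.

Schemes are required to be causal: for a given initial state, two paths that agree on $[0,t]$ produce the same events and gains before time $t$. Any dependence on the past of the state is therefore allowed. The designs of [1], [6] have order $0$. The trigger of [1] already measures the couplings continuously, so a higher order needs no further sensing.

We define $N_d(\Theta)$ as the least $N$ such that, for some $l>0$, some scheme of order $d$ keeps every solution bounded along every sweep of speed $l$ and makes at most $N$ updates along it.

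## III. Preliminaries on the system with a fixed gain

In this section, one gain $P=(P^u,P^v)$ of order $d$ is held for all times.

### A. Well-posedness

Consider the uncoupled system
$$
\partial_t\alpha+\lambda\partial_x\alpha=\psi_1,\quad \partial_t\beta-\mu\partial_x\beta=\psi_2,\quad
\alpha(t,0)=q\beta(t,0),\quad \beta(t,1)=\rho\alpha(t,1)+D(t).
$$
It is solved by characteristics. Choose $\nu>0$ with $\rho^2q^2e^{\nu T}<1$, and use the functional of [1],
$$
V=\int_0^1\Big(\frac{e^{-\nu\phi_1}}{\lambda}|\alpha|^2+q^2\frac{e^{\nu\phi_2}}{\mu}|\beta|^2\Big)dx .
$$
Integration by parts and Young's inequality give
$$
\dot V\le-\tfrac\nu2V+C(\|\psi\|^2+|D|^2), \tag{5}
$$
where $C$ depends only on $\lambda,\mu,q,\rho$. For $L^2$ solutions, (5) holds in integrated form.

**Lemma 1.** Let $\tau,R>0$. For every measurable $\theta:(0,\tau)\to\mathbb C$ with $|\theta|\le R$, the closed loop has a unique solution in $\mathcal C([0,\tau];H)$, bounded by $C\|w_0\|$. The operator $S[\theta]:w_0\mapsto w(\tau)$ satisfies
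$$
\|S[\theta]-S[\tilde\theta]\|\le C\|\theta-\tilde\theta\|_{L^2(0,\tau)},
$$
with $C$ depending on $P,\tau,R$ and the plant. For bounded $\eta$, the map $\zeta\mapsto S[\theta+\zeta\eta]$ is entire.

*Proof.* Iterate the uncoupled system with $\psi=(0,\theta bu)$ and $D=\langle P(\theta),w\rangle$. By (5), the squared norm of the $k$th increment is at most $C(C\tau)^k\|w_0\|^2/k!$. The iterates are polynomials in $\theta$ and converge uniformly for $|\theta|\le R$. This gives existence and analyticity. Uniqueness and the Lipschitz bound follow from (5) and Gronwall's inequality. ∎

Write $y(t)=v(t,0)$. For $t\ge\phi_1(x)$,
$$
u(t,x)=qy(t-\phi_1(x)). \tag{6}
$$
In particular, if $w$ is bounded, then $\hat y$ is analytic in $\mathbb C_+$.

### B. The characteristic function

Let $\theta$ be constant. The Laplace transform of (1) is an ordinary differential equation in $x$. Its solution is $\hat w=\hat y\,w^0+w^1$, where
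$$
w^0(x)=\Big(qe^{-s\phi_1(x)},\ e^{s\phi_2(x)}\Big(1-\theta\int_0^{\phi(x)}e^{-sr}dr\Big)\Big),
$$
and $w^1$ is the solution with source $w_0$ that vanishes at $x=0$. Both are entire in $s$ and affine in $\theta$. On every vertical strip, $\|w^0\|_\infty\le C$ and $\|w^1\|_\infty\le C\|w_0\|$.

Let $\mathcal B(u,v)=e^{-sh}\big[v(1)-\rho u(1)-\langle P(\theta),(u,v)\rangle\big]$. The condition at $x=1$ gives
$$
\hat y(s,\theta)=\frac{Y(s,\theta)}{\chi(s,\theta)},\qquad \chi=\mathcal Bw^0,\quad Y=-\mathcal Bw^1. \tag{7}
$$
Both $\chi$ and $Y$ are polynomials in $\theta$ of degree at most $n$, with entire coefficients. We use (7) to continue $\hat y$ meromorphically.

To make $\chi$ explicit, represent $P(\theta)$ by the function $f_\theta\in L^2(0,T)$ given by
$$
f_\theta(h-\phi_2(x))=-\mu(x)P^v(\theta)(x),\qquad f_\theta(h+\phi_1(x))=-q\lambda(x)P^u(\theta)(x).
$$
This is a linear isomorphism from $H$ onto $L^2(0,T)$. Define the *mirror extension* $\mathcal Eg$ of a function $g$ by
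$$
\mathcal Eg=g\ \text{ on }(0,h),\qquad(\mathcal Eg)(h+\phi_1(x))=g(h-\phi_2(x)),\qquad \mathcal Eg=0\ \text{ on }(T,\infty).
$$
The second component of $e^{-sh}w^0(x)$ equals $e^{-s(h-\phi_2(x))}-\theta\int_{h-\phi_2(x)}^{h+\phi_1(x)}e^{-sr}dr$. Fubini's theorem therefore gives
$$
\chi(s,\theta)=1-\rho qe^{-sT}+\hat k_\theta(s),\qquad
k_\theta=f_\theta-\theta\,\mathcal E\Big[1+\int_0^{\cdot}f_\theta\Big]. \tag{8}
$$
In particular, $\chi\to1$ as $s\to+\infty$.

### C. The output before the control arrives

For a state $w_0=(u_0,v_0)$, define $g_1,g_2$ on $(0,h)$, extended by zero, through
$$
g_1(\phi_2(x))=\frac{\mu(x)u_0(x)}{q\lambda(x)},\qquad g_2(\phi_2(x))=v_0(x).
$$
Let $\theta$ be constant and $t=\phi_2(x)<h$. Integration along a characteristic gives
$$
y(t)=v_0(x)+\frac\theta q\int_0^x\phi'(\xi)\,u(t-\phi_2(\xi),\xi)\,d\xi .
$$
Where $\phi(\xi)<t$, use (6). Elsewhere, the value of $u$ is $u_0(x')$ with $\phi_1(x')=\phi(\xi)-t$. Changing variables, we obtain
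$$
y(t)=g_2(t)+\theta\int_0^t\big(g_1(r)+y(r)\big)dr,\qquad 0<t<h. \tag{9}
$$
This identity does not involve the gain. Since solutions grow at most exponentially, it implies
$$
(s-\theta)\hat y(s,\theta)=s\hat g_2(s)+\theta\hat g_1(s)+O(se^{-hs})\qquad(s\to+\infty), \tag{10}
$$
uniformly for $\theta$ in compact sets.

Call $w_0$ *active* if $r^{-1}\int_0^r(g_1+g_2)$ has a finite nonzero limit as $r\downarrow0$. Integration by parts shows that $s(\hat g_1+\hat g_2)(s)$ then has the same limit as $s\to+\infty$.

**Lemma 2.** If $w_0\ne0$, then for one of the constant parameters $\theta=0$, $\theta=1$, the solution is active at some time $t>0$.

*Proof.* If $y=0$ on $(0,h)$ for both parameters, then (9) gives $g_2=g_1=0$, so $w_0=0$. Hence, for one of them, $y$ has a Lebesgue point $t>0$ with $y(t)\ne0$.

Now form $g_1,g_2$ from the state $w(t)$. By (9), $g_2(r)=y(t+r)+o(1)$ as $r\downarrow0$. By (6), $g_1(\phi_2(x))=(\mu/\lambda)(x)\,y(t-\phi_1(x))$ for small $x$. The required limit is thus $(1+\mu(0)/\lambda(0))y(t)\ne0$. ∎

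### D. Three classical inequalities

**(F1) Phragmén–Lindelöf.** Let $f$ be analytic with $|f|\le B$ in $\mathbb C_+$. If $f(s)=O(s^me^{-hs})$ as $s\to+\infty$ for some $m$, then $|f(s)|\le Be^{-h\operatorname{Re}s}$ in $\mathbb C_+$. This follows by applying the principle to $f(s)e^{h's}$, $h'<h$, in the two quadrants and then in the half-plane. By the Paley–Wiener theorem, an exponentially bounded function whose transform is $O(s^me^{-hs})$ therefore vanishes on $(0,h)$.

**(F2) Harnack.** If $\Upsilon\ge0$ is harmonic in $\mathbb C_+$ and $s,c>0$, then $\Upsilon(s)\le\max(s/c,c/s)\,\Upsilon(c)$.

**(F3) A Mahler-type bound.** Let $\omega$ be the arcsine probability measure on $[c-\Delta,c+\Delta]$. Every polynomial $p$ of degree at most $m$ satisfies
$$
|p(\zeta)|\le\Big(2+\frac{2|\zeta-c|}{\Delta}\Big)^m\exp\int\ln|p|\,d\omega,\qquad\zeta\in\mathbb C .
$$
To check this, take $c=0$, $\Delta=1$ and one factor $\zeta-(\xi+\xi^{-1})/2$ with $0<|\xi|\le1$. By Jensen's formula, its geometric mean is $1/(2|\xi|)$. Its modulus divided by this mean is $|2\zeta\xi-1-\xi^2|\le2+2|\zeta|$.

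## IV. Lower bound on the number of updates

### A. Instability along a given trajectory

Call an interval $(a,a+ra)$, with $a,r>0$, *wide* if
$$
re^{-2r}>8e^{-ha/n}. \tag{11}
$$

**Proposition 1.** Let $P$ be any gain of order $d$ and let $w_0$ be active. Every wide interval contains a constant $\theta$ for which $\hat y(\cdot,\theta)$ has a pole in $\mathbb C_+$.

*Proof.* Suppose not. Since (11) is strict, we may shrink the interval and assume that there is no such pole for $\theta$ in a neighborhood of
$$
I=[a,a+ra]=[c-\Delta,c+\Delta].
$$

*Step 1: removing the unexcited modes.* Write $Y/\chi=Y_1/\chi_1$ in lowest terms, as polynomials in $\theta$ over the field of meromorphic functions of $s$. Both have degree at most $n$. By the Weierstrass product theorem, we may take the coefficients of $\chi_1$ entire and without a common zero. There are polynomials $\chi_2,A_1,A_2$ over the same field with
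$$
\chi=\chi_1\chi_2,\qquad A_1Y_1+A_2\chi_1=1 .
$$
Let $E$ be the discrete set of poles of all these coefficients. For every $\theta$, we have $\chi_1(\cdot,\theta)\not\equiv0$, because $\chi(\cdot,\theta)\not\equiv0$.

We claim that $\chi_1$ has no zero on $\mathbb C_+\times I$. Suppose $\chi_1(s_0,\theta_0)=0$ there. By Hurwitz's theorem, $\chi_1(\cdot,\theta)$ has a zero $s(\theta)\in\mathbb C_+$ for every real $\theta$ near $\theta_0$. Each $s$ is a zero for at most $n$ values of $\theta$, so $s(\theta)\notin E$ for some such $\theta$. Then $Y_1(s(\theta),\theta)\ne0$ and $\hat y(\cdot,\theta)$ has a pole, a contradiction.

*Step 2: normalization.* Choose a continuous logarithm of $\chi_1$ on $\mathbb C_+\times I$, and put
$$
G(s)=\exp\int_I\log\chi_1(s,\theta)\,d\omega(\theta),\qquad Q=\frac{\chi_1}{G},\qquad W(s)=Q(s,s).
$$
These functions are analytic in $s\in\mathbb C_+$, and $\int\ln|Q(s,\cdot)|\,d\omega=0$. We have $|s-c|\le|s+c|$ and $c\le|s+c|$, so (F3) gives
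$$
|Q(s,\theta)|\le4^n\quad(\theta\in I),\qquad
|W(s)|\le\Big(\frac{2(c+\Delta)}{c\Delta}\Big)^n|s+c|^n. \tag{12}
$$

*Step 3: the delay makes $W$ small.* For large real $s\notin E$, consider
$$
p_s(\theta)=\frac{(s-\theta)Y_1(s,\theta)-\big(s\hat g_2(s)+\theta\hat g_1(s)\big)\chi_1(s,\theta)}{G(s)} .
$$
This polynomial has degree at most $n+1$. By (10) and (12), it is $O(se^{-hs})$ on $I$. Hence (F3) gives $p_s(s)=O(s^{n+2}e^{-hs})$.

On the other hand, $p_s(s)=-s(\hat g_1+\hat g_2)(s)\,W(s)$. Since $w_0$ is active and $W$ is continuous, $W(s)=O(s^{n+2}e^{-hs})$. Applying (F1) to $W(s)/(s+c)^n$ removes the constant that depends on the gain:
$$
|W(\theta)|\le\Big(\frac{2(c+\Delta)(2c+\Delta)}{c\Delta}\Big)^ne^{-ha},\qquad\theta\in I. \tag{13}
$$

*Step 4: $W$ is not small everywhere on $I$.* Since $\ln|Q(c,\cdot)|$ has mean zero, there is $\theta_*\in I$ with $|Q(c,\theta_*)|\ge1$. The function
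$$
\Upsilon(s)=n\ln4-\ln|Q(s,\theta_*)|
$$
is harmonic and nonnegative, with $\Upsilon(c)\le n\ln4$. By (F2), $\Upsilon(\theta_*)\le(c/a)\,n\ln4$. As $c/a=1+r/2$, this means $|W(\theta_*)|\ge2^{-nr}$. Comparison with (13) yields
$$
r\le2^r\,\frac{4(1+r)(4+3r)}{2+r}\,e^{-ha/n}
\le8\cdot2^r(1+r)\Big(1+\frac r4\Big)e^{-ha/n}\le8e^{2r}e^{-ha/n}.
$$
This contradicts (11). ∎

### B. Reaching the instability slowly

**Lemma 3.** Let $P$ be a gain of order $d$, let $w_0\ne0$, and let $J$ be a wide interval. Let $l>0$, $0\le\theta_0\le\inf J$ and $0\le\theta_0'<l$. There is a $\mathcal C^1$ function $\theta$ with
$$
\theta(0)=\theta_0,\qquad\dot\theta(0)=\theta_0',\qquad0\le\dot\theta<l,
$$
eventually equal to a constant in $J$, along which the solution under $P$ is unbounded.

*Proof.* *Step 1: a discontinuous parameter.* By Lemma 2, a constant parameter applied on some interval $(0,\tau_1)$ leads to an active state $w_1$. By Proposition 1, there is $\theta^*\in J$ for which the transform $\hat y(\cdot,\theta^*)$ associated with $w_1$ has a pole in $\mathbb C_+$.

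Let $Z$ be the set of states for which $\hat y(\cdot,\theta^*)$ has no pole in $\mathbb C_+$. It is a closed subspace, since it is defined by the vanishing of $Y$ to prescribed orders at the zeros of $\chi$. Under the constant parameter $\theta^*$, a solution starting outside $Z$ is unbounded, by (6). It also stays outside $Z$, because a time shift changes $\hat y$ only by an entire summand and an exponential factor.

For $\tau>\tau_1$, let $\tilde\theta$ equal the first constant on $(0,\tau_1)$ and $\theta^*$ on $(\tau_1,\tau)$. Then $S[\tilde\theta]w_0\notin Z$.

*Step 2: analytic continuation to a slow path.* Take $\tau$ large, and choose $\bar\theta\in\mathcal C^1([0,\tau])$ with the prescribed initial value and slope, such that
$$
\bar\theta(\tau)=\theta^*,\qquad \dot{\bar\theta}(\tau)=0,\qquad 0<\dot{\bar\theta}<l\ \text{ on }(0,\tau).
$$
Approximate $\tilde\theta-\bar\theta$ in $L^2$ by uniformly bounded test functions. By Lemma 1, some real $\eta\in\mathcal C_c^\infty(0,\tau)$ satisfies $S[\bar\theta+\eta]w_0\notin Z$.

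The map $\zeta\mapsto S[\bar\theta+\zeta\eta]w_0$, taken modulo $Z$, is entire and is nonzero at $\zeta=1$. It is therefore nonzero for all small $\zeta>0$. For such $\zeta$, the slope of $\bar\theta+\zeta\eta$ still lies in $[0,l)$. Extending this function by $\theta^*$ proves the lemma. ∎

### C. Counting the updates

**Theorem 1.** Consider (1)–(3). Let $l>0$, $w_0\ne0$ and $X=h\Theta/(d+1)\ge1$. Suppose a scheme of order $d$ keeps the solution from $w_0$ bounded along every sweep of speed $l$. Then, along one of these sweeps, it makes at least
$$
\Big\lfloor\frac{e^X}{44X}\Big\rfloor
$$
updates. For fixed $d$ and $\Theta\to\infty$, this bound improves to $(1-o(1))e^X/(8X)$, uniformly in the scheme, $l$ and $w_0$.

*Proof.* *Step 1: each wide interval forces an update.* Let $J_1<\dots<J_m$ be disjoint wide intervals in $[0,\Theta]$. We build the sweep in stages. At the start $\tau_k>0$ of stage $k$, the path is fixed on $[0,\tau_k]$ and satisfies
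$$
w(\tau_k)\ne0,\qquad\theta(\tau_k)\le\inf J_k,\qquad0\le\dot\theta(\tau_k)<l.
$$
For $k=1$, take $\theta=0$ on a short initial interval.

Let $P$ be the gain loaded at the last event before $\tau_k$. Continue the path as in Lemma 3, using $P$, $w(\tau_k)$ and $J_k$. By causality, this does not change what happened before $\tau_k$. The solution would be unbounded if $P$ were held forever, so the scheme has a first event $t^*\ge\tau_k$.

An unbounded solution of a linear system never vanishes, so $w(t^*)\ne0$. By continuity, we can choose $\tau_{k+1}>t^*$ with $w(\tau_{k+1})\ne0$. We retain the path on $[0,\tau_{k+1}]$ and start the next stage. After $m$ stages, we have a sweep with at least $m$ updates.

*Step 2: the explicit bound.* The claim is empty for $1\le X<5$. Let $X\ge5$ and $a\in[\Theta-\Theta/X,\Theta]$, so that $ha/n\ge X-1\ge4$. For $r=16e^{-ha/n}$ we have $e^{2r}<2$. Thus $(a,a+ra)$ is wide, and its length is at most $16\Theta e^{1-X}$. At least $\lfloor e^X/(16eX)\rfloor$ disjoint such intervals fit in $[\Theta-\Theta/X,\Theta]$, and $16e<44$.

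*Step 3: the asymptotic bound.* Fix $\varepsilon>0$. Starting from a large $a_0$, define $a_{k+1}=a_k+(8+\varepsilon)a_ke^{-ha_k/n}$. The intervals $(a_k,a_{k+1})$ are wide, and their lengths tend to zero. The number of them in $[0,\Theta]$ is therefore asymptotic to
$$
\int_{a_0}^\Theta\frac{e^{ha/n}}{(8+\varepsilon)a}\,da\sim\frac{e^X}{(8+\varepsilon)X}.
$$
Let $\varepsilon\to0$. ∎

**Remark 1.** With exact kernels, the Lyapunov trigger of [1] comes within a factor $O(\Theta)$ of this bound. For (3), the backstepping transformation at $\theta_j=\theta(t_j)$ is $\alpha=u$ and
$$
\beta(x)=v(x)+\theta_j\int_0^xe^{\theta_j(\phi_2(x)-\phi_2(\xi))}\Big(\frac{u}{q\lambda}+\frac v\mu\Big)(\xi)\,d\xi .
$$
Its kernel has Hilbert–Schmidt norm at most $Ce^{h\theta_j}$. The perturbation monitored in [1] is thus at most $C|\theta(t)-\theta_j|e^{h\theta_j}\|\alpha\|$ in norm. Along a sweep, an event requires $\theta_{j+1}-\theta_j\ge c\,e^{-h\theta_j}$, with $c>0$ independent of $\Theta$. Each update then increases $e^{h\theta_j}$ by at least $hc$, so there are $O(e^{h\Theta})$ updates.

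## V. Event-triggered schemes that attain the bound

### A. Realization of a characteristic function

Call a compact interval $I$ *admissible* if some gain of order $d$ satisfies
$$
\inf\{|\chi(s,\theta)|:\operatorname{Re}s\ge0,\ \theta\in I\}>0 .
$$
For $I=[c-\Delta,c+\Delta]$, write $z=(\theta-c)/\Delta$.

**Lemma 4.** Let $\chi^*(s,\theta)=1+\sum_{j=0}^nz^j\hat k_j(s)$, with real $k_j\in L^1\cap L^2(0,\infty)$. Assume that, for some $m$,
$$
\chi^*(s,s)=O(s^me^{-hs})\qquad(s\to+\infty), \tag{14}
$$
and that
$$
\inf_{\operatorname{Re}s\ge0,\ \theta\in I}|\chi^*|>\sum_{j<n}\|k_j\|_{L^1(T,\infty)}+\|k_n-\mathcal Ek_n\|_{L^1(0,\infty)}. \tag{15}
$$
Then $I$ is admissible.

*Proof.* *Step 1: corrections after time $h$.* Truncate $k_j$ at $T$ for $j<n$, and replace $k_n$ by $\mathcal Ek_n$. By (15), the resulting function $\chi^\circ$ is bounded away from zero for $\operatorname{Re}s\ge0$ and $\theta\in I$. It tends to $1$ at infinity along the imaginary axis, uniformly in $\theta\in I$.

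Next we cancel the reflection at low frequencies only, in the spirit of [9]. Add $\rho qLe^{-L(T-t)}$ to $k_0$ on $(h,T)$, and let $k_\theta=\sum z^jk_j$ denote the corrected kernel. Then
$$
1-\rho qe^{-sT}+\hat k_\theta=\chi^\circ+D_L,
$$
where $D_L$ is bounded and analytic in the closed right half-plane. On the imaginary axis,
$$
|D_L(s)|\le|\rho q|\Big(\frac{|s|}{|L-s|}+e^{-L(T-h)}\Big).
$$
As $L\to\infty$, this bound tends to zero on bounded sets and is at most $|\rho q|+o(1)$ everywhere on the axis. Since $|\rho q|<1$, a large $L$ gives $\sup|D_L/\chi^\circ|<1$ on the axis, uniformly in $\theta\in I$. The maximum principle extends this to the half-plane. Hence $\chi^\circ+D_L$ is bounded away from zero.

*Step 2: the gain.* It remains to write $k_\theta$ in the form (8), with $f_\theta$ of degree at most $d$. Let $\tilde\chi=1+\hat k_\theta$. All corrections were supported in $[h,\infty)$, so $\tilde\chi$ satisfies (14). Solve
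$$
m_\theta'=\theta m_\theta+k_\theta,\qquad m_\theta(0)=1 .
$$
Then
$$
\hat m_\theta(s)=\frac{\tilde\chi(s,\theta)-\tilde\chi(s,s)}{s-\theta}+\frac{\tilde\chi(s,s)}{s-\theta}.
$$
The first term is a polynomial in $\theta$ of degree at most $d$. Thus $\partial_\theta^n\hat m_\theta=n!\,\tilde\chi(s,s)/(s-\theta)^{n+1}$. By (F1), $\partial_\theta^nm_\theta=0$ on $(0,h)$, so $m_\theta$ has degree at most $d$ there.

Set $f_\theta=k_\theta+\theta\,\mathcal Em_\theta$, which has degree at most $n$. On $(0,h)$ we have $f_\theta=m_\theta'$, so (8) holds. The coefficient of $\theta^n$ in $f_\theta$ vanishes on $(0,h)$ and equals its own mirror extension. It therefore vanishes on $(0,T)$. ∎

### B. Two designs

Both designs split the delay into $n$ parts of length $\tau=h/n$, an idea borrowed from sequential predictors [10]. The second also uses the Joukowski map underlying optimal gain margins [7], [8].

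**Proposition 2.**

(i) For every $c>0$, the interval with center $c$ and half-length $\Delta=\dfrac{c}{(2+\Lambda)(e^{c\tau}-1)}$ is admissible.

(ii) Suppose $\lambda<\mu$ on $[0,1]$, and fix $d$ and $0<\gamma<4$. For all large $c$, the interval with center $c$ and half-length $\Delta=\gamma ce^{-c\tau}$ is admissible.

*Proof of (i).* Take
$$
\chi^*(s,\theta)=\Big(1-(\theta-c)\int_0^\tau e^{(c-s)t}dt\Big)^n .
$$
Then $\chi^*(s,s)=e^{(c-s)h}$, which gives (14). With $\gamma=1/(2+\Lambda)$, the left side of (15) is at least $(1-\gamma)^n=(1+\Lambda)^n\gamma^n$. All $k_j$ are supported in $[0,h]$, and $\|k_n\|_{L^1}=\gamma^n$. The right side of (15) is therefore at most $\Lambda\gamma^n$. ∎

*Proof of (ii).* Write $p=s/c$. Here $o(1)$ refers to $c\to\infty$. We measure functions on the imaginary axis in the Wiener norm, that is, by the total variation of their inverse Fourier transform. This norm is submultiplicative, and it is unchanged by dilation and by multiplication by $e^{-s\tau}$.

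*Step 1: the factors.* Choose $B>0$ with $\varrho:=\frac\gamma4(1+1/B)^2<1$. Let $m_1=2$ and $m_i=1$ for $2\le i\le n$. Define
$$
A_i(p)=\frac{1+p}2\Big(\frac{B+1}{B+p}\Big)^{m_i},\qquad
\Phi_i(s)=\frac\Delta2\,\frac{1-A_i(p)e^{-(s-c)\tau}}{s-c}.
$$
Since $A_i(1)=1$, the function $\Phi_i$ is the transform of a kernel that equals $\frac\Delta2e^{ct}$ on $(0,\tau)$ and then decays exponentially. Moreover,
$$
\Phi_i(s)=e^{-s\tau}R_i(p)+\frac{\Delta}{2(s-c)},\qquad R_i(p)=\frac{\gamma A_i(p)}{2(1-p)}. \tag{16}
$$
The term $\Delta/(2(s-c))$ has Wiener norm $\Delta/(2c)=o(1)$, and $|R_i|\le\varrho$ on the imaginary axis. By the maximum principle, $|\Phi_i|\le\varrho+o(1)$ for $\operatorname{Re}s\ge0$. Put
$$
\Psi_i(s)=\Phi_i(s)^2-\frac{\Delta^2}4\int_0^\tau te^{(c-s)t}dt .
$$
The kernel of $\Psi_i$ vanishes on $(0,\tau)$. The subtracted term has Wiener norm $O(ce^{-c\tau})=o(1)$.

*Step 2: a common factor for the mirror condition.* Let $\kappa=\lambda(0)/\mu(0)<1$ and $\Gamma(t)=e^{-t}\sum_{j<n}t^j/j!$. The function equal to $\Gamma(-t)$ for $t<0$ and to $\Gamma(\kappa t)$ for $t>0$ has the two-sided transform
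$$
\Pi(p)=\frac{(1-p)^{-n}-(1+p/\kappa)^{-n}}{p}.
$$
We have $\Pi(0)\ne0$, and $|1+p/\kappa|>|1-p|$ for $\operatorname{Re}p\ge0$, $p\ne0$. So $\Pi$ has no zero in the closed right half-plane.

Both $\Pi$ and $\prod_iR_i$ have a pole of order $n$ at $p=1$ and a zero of order $n+1$ at infinity. Let $\Omega$ be the constant multiple of $\Pi/\prod_iR_i$ with $\Omega(\infty)=1$. It is independent of $c$, and all its zeros and poles have negative real part. Define
$$
\chi^*(s,\theta)=\Omega(p)\prod_{i=1}^n\big(1+\Psi_i(s)-2z\Phi_i(s)\big).
$$

*Step 3: condition (14) and the left side of (15).* At $\theta=s$, the $i$th factor equals $\Psi_i(s)+A_i(p)e^{-(s-c)\tau}$. This is $O(e^{-s\tau})$ as $s\to+\infty$, which proves (14).

For $z=\cos\varphi$, we have $1+\Phi_i^2-2z\Phi_i=(1-e^{\mathrm i\varphi}\Phi_i)(1-e^{-\mathrm i\varphi}\Phi_i)$. The left side of (15) is therefore at least
$$
(1-\varrho)^{2n}\inf_{\operatorname{Re}p\ge0}|\Omega(p)|-o(1),
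$$
which stays bounded away from zero.

*Step 4: the right side of (15).* By (16), each $\hat k_j$ is, up to $o(1)$ in Wiener norm, a finite sum of terms $e^{-sm\tau}R(s/c)$ with $0\le m\le2n$. Here $R$ is a proper rational function, independent of $c$ and without imaginary poles. As $c\to\infty$, the kernel of such a term concentrates at $m\tau\le2h$. Since $\lambda<\mu$ gives $2h<T$, we get $\|k_j\|_{L^1(T,\infty)}=o(1)$.

By the choice of $\Omega$, we have $\hat k_n=Ce^{-sh}\Pi(s/c)+o(1)$, with $C$ independent of $c$. Let $\vartheta=\phi_2\circ\phi_1^{-1}$. Since $\mathcal E$ is bounded on $L^1$,
$$
\|k_n-\mathcal Ek_n\|_{L^1}\le|C|\int_0^\infty\Big|\Gamma(\kappa t)-\mathbf 1_{\{t<c\phi_1(1)\}}\Gamma\big(c\,\vartheta(t/c)\big)\Big|dt+o(1).
$$
Here $c\,\vartheta(t/c)\to\kappa t$ and $c\,\vartheta(t/c)\ge t/\Lambda$. As $\Gamma$ is decreasing and integrable, the integral tends to zero by dominated convergence. Thus (15) holds for large $c$. ∎

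### C. Stability analysis and number of updates

**Theorem 2.** Consider (1)–(3). For every $d\ge0$ and $\Theta>0$, there are $l>0$ and a scheme of order $d$ with the following properties.

1. Along every path of speed $l$, monotone or not, it has a positive dwell time and $\|w(t)\|\le Ce^{-\nu_1t}\|w_0\|$. The dwell time and $C,\nu_1>0$ do not depend on the path or on $w_0$.
2. Along every sweep of speed $l$, it makes at most $(2+\Lambda)e^X/X$ updates.

If $\lambda<\mu$ on $[0,1]$ and $d$ is fixed, the count can be reduced to $(1+o(1))e^X/(8X)$ as $\Theta\to\infty$. In that case, by Theorem 1,
$$
N_d(\Theta)\sim\frac{d+1}{8h\Theta}\,\exp\Big(\frac{h\Theta}{d+1}\Big).
$$

*Proof.* *Step 1: the scheme.* Cover $[0,\Theta]$ by adjacent admissible intervals $I_1,\dots,I_m$, starting at $0$, with the first $m-1$ contained in $[0,\Theta]$. By (8), there is $\eta>0$ such that each interval remains admissible, with the same gain, when enlarged by $\eta$ at both ends.

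At each event, load the gain of an interval $I_k$ containing the current parameter. Trigger the next event when $\operatorname{dist}(\theta(t),I_k)=\eta$. The dwell time is at least $\eta/l$, and a sweep causes at most $m-1$ updates.

*Step 2: frozen stability.* Let $\theta$ be a constant in an enlarged interval. By Section III-B, the resolvent $w_0\mapsto(Y/\chi)w^0+w^1$ is bounded on each strip $0\le\operatorname{Re}s\le R$. For large $\operatorname{Re}s$, it is bounded by the growth estimate of the semigroup. The Gearhart–Prüss theorem [11] states that a $C_0$-semigroup on a Hilbert space whose resolvent is bounded on $\mathbb C_+$ is exponentially stable.

By Lemma 1 and compactness, the stability constants are uniform over all enlarged intervals. Hence there is $T_0$ such that every frozen evolution over time $T_0$ has norm at most $1/4$.

*Step 3: slow variation.* We use the classical freezing argument. By Lemma 1, for small $l$, the actual evolution over any event-free window of length $T_0$ has norm at most $1/2$. Thus
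$$
\|w(t)\|\le C2^{-(t-t_j)/T_0}\|w(t_j)\|,\qquad t\in[t_j,t_{j+1}],
$$
with $C$ independent of $l$. Reduce $l$ until $C\le2^{\eta/(2lT_0)}$. Iterating over the events gives $\|w(t)\|\le C2^{-t/(2T_0)}\|w_0\|$.

*Step 4: the count.* Use the intervals of Proposition 2(i). The function $1/\Delta(c)=(2+\Lambda)\int_0^\tau e^{ct}dt$ is convex in $c$, so its integral over each interval is at least $2$. Therefore
$$
m-1\le\frac{2+\Lambda}2\int_0^X\frac{e^t-1}t\,dt=\frac{2+\Lambda}2\sum_{k\ge1}\frac{X^k}{k\cdot k!}\le(2+\Lambda)\frac{e^X}X .
$$
If $\lambda<\mu$, use Proposition 2(i) on a fixed initial segment and Proposition 2(ii) afterwards. Counting as in Step 3 of Theorem 1 gives $m\sim e^X/(2\gamma X)$. Let $\gamma\uparrow4$. ∎

### D. General couplings

We now return to arbitrary $\sigma=(\sigma^+,\sigma^-)$. For frozen $\sigma$, the backstepping transformation $\mathcal T_\sigma$ of [2], [3] maps (1)–(2) to the uncoupled system of Section III-A, with $\psi=0$ and $D=U-\langle F(\sigma),w\rangle$. Here
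$$
F(\sigma)=(\rho K^{uu}-K^{vu},\ \rho K^{uv}-K^{vv})(1,\cdot)
$$
is the gain used in [1].

The direct and inverse kernels are constructed in [3, Appendix] by successive approximations. The $k$th increment is a polynomial in $\sigma$, bounded by $(C(1+\|\sigma\|_\infty))^{k+1}/k!$. This estimate uses only absolute values, so it also holds for complex $\sigma$. Hence $\mathcal T_\sigma$ and $F(\sigma)$ are entire in $\sigma$, and
$$
\|\mathcal T_\sigma\|+\|\mathcal T_\sigma^{-1}\|+\|F(\sigma)\|\le C_0e^{C_0\|\sigma\|_\infty}. \tag{17}
$$

**Theorem 3.** There is $C_*>0$, depending only on $\lambda,\mu,q,\rho$, with the following property. Let $M\ge1$ and $d\ge0$, and let $\sigma^\pm$ be $\mathcal C^1$ with $|\sigma^\pm|\le M$ and $|\partial_t\sigma^\pm|\le e^{-C_*M}$. At each event, load the Taylor polynomial of degree $d$ of $F$ at $\sigma(t_j,\cdot)$, and use its value at $\sigma(t,\cdot)$ as the gain. Trigger the next event when
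$$
\|\sigma(t,\cdot)-\sigma(t_j,\cdot)\|_\infty=r:=Me^{-C_*M/(d+1)} .
$$
Then the closed loop is exponentially stable. A total variation $\mathcal V$ of the couplings in the supremum norm causes at most $(\mathcal V/M)e^{C_*M/(d+1)}$ updates.

*Proof.* The count and a positive dwell time follow directly from the trigger. Set $(\alpha,\beta)=\mathcal T_{\sigma(t)}w$. This state solves the uncoupled system with $\psi=(\partial_t\mathcal T_{\sigma(t)})w$, and $-D$ is the Taylor remainder paired with $w$.

Apply Cauchy's estimate to $\zeta\mapsto F\big(\sigma(t_j)+\zeta(\sigma(t)-\sigma(t_j))\big)$ on $|\zeta|=2M/r\ge2$. By (17), the remainder has norm at most
$$
2C_0e^{3C_0M}\Big(\frac r{2M}\Big)^n\le C_0e^{(3C_0-C_*)M}.
$$
Cauchy's estimate also gives $\|\partial_t\mathcal T_{\sigma(t)}\|\le C_0e^{(2C_0-C_*)M}$. Using (17) for the inverse transformation,
$$
\|\psi\|+|D|\le2C_0^2e^{(4C_0-C_*)M}\|(\alpha,\beta)\| .
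$$
For large $C_*$, inequality (5) becomes $\dot V\le-\nu V/4$. The functional $V$ does not jump at events, and (17) transfers its decay to $w$. ∎

**Remark 2.** Apply Theorem 1 with $\Theta=M/\|b\|_\infty$, so that $\mathcal V\le M$. It shows that, for fixed $d$ and large $M$, no causal hold of degree $d$ can replace $C_*$ in this count by a constant smaller than $h/\|b\|_\infty$.

## VI. Numerical example

Take the speeds and reflections simulated in [1]: $\lambda=1$, $\mu=2$, $q=1.2$ and $\rho=0.3$. Let $\sigma^+=0$, and let $\sigma^-$ be uniform in space and increase within $[0,100]$. Then $h=1/2$, $b=2.5$, $\Theta=40$ and $X=20/(d+1)$. Theorems 1 and 2 give the following bounds.

| Order $d$ | Updates necessary | Updates sufficient |
|---|---|---|
| 0 | 551,324 | 97,033,039 |
| 1 | 50 | 8,810 |
| 2 | 2 | 471 |
| 3 | 0 | 118 |

For sufficiently slow sweeps, an affine hold therefore beats every scheme of order $0$ by a factor of more than $60$ in the worst case. These couplings are much larger than those simulated in [1], and the bounds do not constrain the event counts reported there.

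## VII. Conclusion

For the family (3) under sufficiently slow variation, the minimum number of gain updates has order $e^X/X$ for large $X=h\Theta/(d+1)$. When $\lambda<\mu$ and $d$ is fixed, the leading constant is $1/8$. Better triggers and better kernel approximations cannot lower this exponent, but a higher-order hold can.

Three questions remain open. We have not determined the leading constant when $\lambda<\mu$ fails. Theorem 2 does not quantify the admissible speed. Finally, the sweeps of Theorem 1 may pause, so that theorem bounds the number of updates and not the time between them.
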